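\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Weierstrass approximation theorem yields uniqueness in Gabor phase retrieval from two frequency bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof, free of factorisation and M\"untz--Sz\'asz theorems, of Wellershoff's result that Gabor transform magnitudes sampled at twice the Nyquist rate in two frequency bins determine a bandlimited signal up to global phase.
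\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of a signal $f \in L^2(\bbR)$ is
\begin{equation}\label{eq:gabor}
    \calG f(x,\omega) := \sqrt[4]{2} \int_\bbR f(t) \rme^{-\pi (t-x)^2} \rme^{-2\pi\rmi t\omega} \dd t, \qquad (x,\omega) \in \bbR^2,
\end{equation}
and \emph{sampled Gabor phase retrieval} asks whether the values of $\abs{\calG f}$ on a discrete set determine $f$ up to a constant of modulus one.

For signals of bandwidth $B > 0$, the answer was found in stages. Alaifari and Wellershoff \cite{AW21} treated real-valued signals and the set $\tfrac{1}{4B}\bbZ \times \{0\}$. Grohs and Liehr \cite{GL23} reached complex-valued signals by using infinitely many frequency bins, under an integrability condition which was removed in \cite{W24a}. In all of $L^2(\bbR)$, by contrast, no lattice suffices \cite{AW22}. Wellershoff \cite{W23} then proved that $\tfrac{1}{4B}\bbZ \times \{\omega_0,\omega_1\}$ suffices for all square-integrable signals of bandwidth $B$ whenever $\omega_0 \neq \omega_1$. His theorem has recently been applied to Morlet wavelets \cite{LNWZ26}.

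The proof in \cite{W23} compares the zeroes of the Bargmann transforms of two signals with the same measurements. It shows that the difference of the multiplicities is periodic and then splits into two cases. If the difference vanishes, it applies the Hadamard factorisation theorem and analyses the exponential factor. If not, it applies an extension to complex parameters of Zalik's M\"untz--Sz\'asz type theorem \cite{Z78}. The result can also be deduced from the sampling theorem and a theorem of Mallat and Waldspurger \cite[Theorem~2.1]{MW15} on Hardy space functions whose magnitudes agree on two parallel lines. Their proof rests on the same periodicity of multiplicities, the canonical factorisation in the Hardy space and the Blaschke condition. Zeroes and factorisations likewise underlie the work on parallel lines in \cite{L23,W24b}, and the location of zeroes from such data goes back to the optics literature \cite{Wa81,WFB81}.

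In this note, we prove the full theorem of \cite{W23} without comparing zeroes or factorising anything. The idea is to choose the phase factor $c$ first, by looking at a single point, and then to study $f - cg$. The Gabor transform of this one signal vanishes along an arithmetic progression of frequencies, and the Weierstrass approximation theorem gives $f - cg = 0$.

\begin{remark}
    The ingredients are known; our contribution is the way in which the proof of Theorem~\ref{thm:main} combines them. Lemma~\ref{lem:reflection} merges the sampling step of \cite{AW21,W23} with the classical reflection identity for entire functions (see e.g.~\cite{M04}). Such identities are used to propagate phase information in \cite{Wal17,JR23}. That two reflections produce a period is the starting point of \cite{MW15,W23}, and unimodular quotients appear in related problems in \cite{M04,CP24}. Lemma~\ref{lem:progression} is Lerch's uniqueness theorem for the Laplace transform \cite{Le03} in the case of compact support, with its classical proof. For other uses of results of this kind in Gabor phase retrieval, see \cite{GLS22,L23}. We prove both lemmas in full.
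\end{remark}

\subsection*{Notation}

We write $\calF$ for the unitary Fourier transform on $L^2(\bbR)$, given on integrable functions by $\calF f(\xi) = \int_\bbR f(t) \rme^{-2\pi\rmi t\xi} \dd t$. It fixes the Gaussian $\phi(t) := \sqrt[4]{2}\, \rme^{-\pi t^2}$. The relation $f \sim g$ means that $f = cg$ for some $c \in \bbC$ with $\abs{c} = 1$, and $\bbN_0 := \{0,1,2,\dots\}$.

\subsection*{Definitions and basic notions}

For $B > 0$, the \emph{Paley--Wiener space} $\PW_B^2$ consists of all $f \in L^2(\bbR)$ such that $\calF f$ vanishes almost everywhere outside $[-B,B]$. To $f \in \PW_B^2$, we associate the Laplace transform
\begin{equation*}
    \calL f(z) := \int_{-B}^B \calF f(\xi) \phi(\xi) \rme^{2\pi z\xi} \dd \xi, \qquad z \in \bbC,
\end{equation*}
which is entire in $z$ and linear in $f$. Applying Plancherel's theorem to \eqref{eq:gabor} and expanding the square in $\phi(\xi-\omega)$, we get
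\begin{equation}\label{eq:gabor_laplace}
    \calG f(x,\omega) = \int_{-B}^B \calF f(\xi) \phi(\xi-\omega) \rme^{2\pi\rmi x(\xi-\omega)} \dd \xi = \rme^{-\pi\omega^2 - 2\pi\rmi x\omega} \calL f(\omega + \rmi x).
\end{equation}

\section{Preliminaries}

Suppose that $f$ and $g$ have the same measurements. The argument has three steps.

\begin{enumerate}
    \item The samples in the bin $\omega$ determine $\calL f(a + \rmi x) \overline{\calL f(b + \rmi x)}$ whenever $a + b = 2\omega$.
    \item A signal $h$ is zero if $\calL h$ vanishes on a horizontal arithmetic progression.
    \item By item 1 in two bins, $\calL f / \calL g$ is periodic on a horizontal line. Item 2 then applies to $h = f - cg$, where $c$ is a value of this quotient.
\end{enumerate}

Item 1 holds because the squared samples are, up to a constant, the Fourier coefficients of an autocorrelation.

\begin{lemma}\label{lem:reflection}
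    Let $B > 0$, $\omega \in \bbR$ and $f,g \in \PW_B^2$. If $\abs{\calG f} = \abs{\calG g}$ on $\tfrac{1}{4B}\bbZ \times \{\omega\}$, then
    \begin{equation*}
        \calL f(a + \rmi x) \overline{\calL f(b + \rmi x)} = \calL g(a + \rmi x) \overline{\calL g(b + \rmi x)}
    \end{equation*}
    for all $a,b,x \in \bbR$ with $a + b = 2\omega$.
\end{lemma}

\begin{proof}
    Put $u(\xi) := \calF f(\xi) \phi(\xi) \rme^{2\pi\omega\xi}$. The autocorrelation $A_f(s) := \int_\bbR u(\eta+s) \overline{u(\eta)} \dd \eta$ is continuous and vanishes outside $[-2B,2B]$. For $t,x \in \bbR$, Fubini's theorem gives
    \begin{equation}\label{eq:product}
    \begin{split}
        \calL f(\omega + t + \rmi x) \overline{\calL f(\omega - t + \rmi x)}
        &= \iint u(\xi) \overline{u(\eta)} \rme^{2\pi (t + \rmi x)(\xi-\eta)} \dd \xi \dd \eta \\
        &= \int_{-2B}^{2B} A_f(s) \rme^{2\pi (t + \rmi x) s} \dd s,
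    \end{split}
    \end{equation}
    and likewise for $g$. For $t = 0$ and $x \in \tfrac{1}{4B}\bbZ$, the left-hand sides for $f$ and $g$ agree by \eqref{eq:gabor_laplace}. So $A_f$ and $A_g$ have the same Fourier coefficients on $[-2B,2B]$, and thus $A_f = A_g$. Now take $t = a - \omega$ in \eqref{eq:product}.
\end{proof}

Item 2 is where the Weierstrass approximation theorem enters: on a compact interval, every continuous function is a uniform limit of polynomials.

\begin{lemma}\label{lem:progression}
    Let $B,\delta > 0$, $z \in \bbC$ and $h \in \PW_B^2$. If $\calL h(z + k\delta) = 0$ for all $k \in \bbN_0$, then $h = 0$.
\end{lemma}

\begin{proof}
    The hypothesis says that $v(\xi) := \calF h(\xi) \phi(\xi) \rme^{2\pi z\xi}$ is orthogonal in $L^2([-B,B])$ to all polynomials in $y = \rme^{2\pi\delta\xi}$. As $\xi \mapsto y$ is a homeomorphism of $[-B,B]$ onto a compact interval, these polynomials are dense in $C([-B,B])$ and hence in $L^2([-B,B])$. Thus $v = 0$, and so $h = 0$.
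\end{proof}

\section{The main result}

It remains to carry out item 3.

\begin{theorem}[Wellershoff \cite{W23}]\label{thm:main}
    Let $B > 0$ and let $\omega_0 < \omega_1$ be real numbers. Two signals $f,g \in \PW_B^2$ satisfy $\abs{\calG f} = \abs{\calG g}$ on $\tfrac{1}{4B}\bbZ \times \{\omega_0,\omega_1\}$ if and only if $f \sim g$.
\end{theorem}

\begin{proof}
    If $f \sim g$, the magnitudes agree by linearity. For the converse, there is nothing to prove when $f = g = 0$, so we may assume by symmetry that $g \neq 0$. The entire function $\calL g$ is then not identically zero (by Lemma~\ref{lem:progression}, for instance) and has at most countably many zeroes. Fix $x \in \bbR$ such that none of them lies on $\bbR + \rmi x$, and set
    \begin{equation*}
        q(t) := \frac{\calL f(t + \rmi x)}{\calL g(t + \rmi x)}, \qquad t \in \bbR.
    \end{equation*}
    Lemma~\ref{lem:reflection}, applied in each of the two bins, gives
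    \begin{equation*}
        q(2\omega_0 + t) \overline{q(-t)} = 1 = q(2\omega_1 + t) \overline{q(-t)}, \qquad t \in \bbR.
    \end{equation*}
    Hence $q$ has period $\delta := 2(\omega_1 - \omega_0)$, and taking $t = -\omega_0$ shows that $c := q(\omega_0)$ has modulus one. Since $q(\omega_0 + k\delta) = c$, we have
    \begin{equation*}
        \calL (f - cg)(\omega_0 + \rmi x + k\delta) = 0, \qquad k \in \bbN_0.
    \end{equation*}
    By Lemma~\ref{lem:progression}, $f = cg$.
\end{proof}

This also proves the convolution form of the theorem given in \cite{W23}, because $\calG f(\cdot,\omega)$ is the convolution of $\phi$ with $t \mapsto f(t) \rme^{-2\pi\rmi t\omega}$.

\begin{remark}
    Since nothing is factorised, the argument carries over to $\bbR^d$ with the window $2^{d/4} \rme^{-\pi\abs{t}^2}$. Let $f,g \in L^2(\bbR^d)$ have Fourier transforms supported in $[-B,B]^d$, let $\omega_0,\dots,\omega_d \in \bbR^d$ be affinely independent, and suppose that $\abs{\calG f} = \abs{\calG g}$ on $\tfrac{1}{4B}\bbZ^d \times \{\omega_0,\dots,\omega_d\}$. Then $f \sim g$.

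    Indeed, Lemma~\ref{lem:reflection} and its proof remain valid with dot products in the exponents. Put $\delta_j := 2(\omega_j - \omega_0)$ and $\Gamma := \bbZ\delta_1 + \dots + \bbZ\delta_d$, and assume again that $g \neq 0$. For each $\gamma \in \Gamma$, the function $x \mapsto \calL g(\omega_0 + \gamma + \rmi x)$ is real-analytic and, by injectivity of the Fourier transform, not identically zero. It therefore vanishes only on a null set, and we can fix $x$ such that $q$ is defined on all of $\omega_0 + \Gamma$. The identities
    \begin{equation*}
        q(\omega_0 + \gamma + \delta_j) \overline{q(\omega_0 - \gamma)} = 1, \qquad \gamma \in \Gamma, \quad j = 0,\dots,d,
    \end{equation*}
    show that $q$ equals a unimodular constant $c$ on $\omega_0 + \Gamma$. The real exponentials $\xi \mapsto \rme^{2\pi\gamma\cdot\xi}$, $\gamma \in \Gamma$, span a unital algebra which separates points. By the Stone--Weierstrass theorem, it is dense in $C([-B,B]^d)$, and $f - cg = 0$ follows as in Lemma~\ref{lem:progression}.
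\end{remark}

\end{document}
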